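\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathbb Q}
\newcommand{\E}{\mathbb E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cF}{\mathcal F}
\newcommand{\qm}{q_{\min}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}

\title{Inductive Bias of Weight Normalization for Non-smooth Homogeneous Neural Nets: Directional Convergence, Iterated Logarithms and the Log-Sum Margin}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the late-time behaviour of weight normalized homogeneous networks on exponential or logistic loss. The results cover ReLU networks of any depth, trained by gradient flow, gradient descent or SGD without replacement. Their only trajectory assumption is that the loss is small at one time. For exponential weight normalization (EWN), we prove that the weights converge in direction. More precisely, the weight vector of every node is asymptotic to a fixed nonzero vector times a product of rational powers of $\log t,\log\log t,\dots$. We also identify the normalized margin for which training becomes stationary. For two-layer ReLU networks, the limit is a KKT point of the problem of minimizing the sum of the \emph{logarithms} of the surviving node norms under margin constraints, and the other hidden nodes freeze. For standard weight normalization (SWN), the relative node norms converge, and the normalized weights approach the KKT points of the $L_2$ max-margin problem on the surviving nodes, outside a negligible set of times.
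\end{abstract}

\section{Introduction}

An overparameterized network can fit its training set in many ways, and the training algorithm decides which of them is returned. For unnormalized homogeneous networks this choice is well understood: once the data are separated, gradient flow converges in direction to a KKT point of the $L_2$ max-margin problem \cite{LL,JT}. Normalization changes the geometry in which gradients are taken, so it may change both the convergence and the problem being solved.

Morwani and Ramaswamy \cite{MR} studied this question for weight normalization. For smooth networks, and assuming that the gradient converges in direction, they related the norms of weights and gradients and gave evidence that EWN favours sparse solutions. They asked whether the convergence assumptions can be proved, whether this can be done for gradient descent, and what happens for ReLU. They also observed that the known proof of the KKT property breaks down for SWN, and they did not identify a margin problem for EWN.

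\textbf{Our Contributions.} Everything below holds for non-smooth networks, in discrete as well as continuous time.
\begin{itemize}
\item We prove directional convergence for EWN, with an asymptotic equivalent for the weight vector of every node (Theorem~\ref{t:main}). Gradients converge in an averaged sense that remains meaningful for ReLU and mini-batches (Theorem~\ref{t:stat}).
\item We identify the inductive bias of EWN. In general it is stationarity of the margin normalized by a product of powers of the node norms. When the limit direction separates the data, it is the KKT condition of a log-sum problem (Theorem~\ref{t:sparse}). For two-layer ReLU networks the log-sum description needs no such hypothesis (Theorem~\ref{t:relu}).
\item We show that SWN retains the $L_2$ bias on its surviving nodes (Theorem~\ref{t:swn}). Here we prove convergence of the relative node norms, but not of the direction of each node.
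\item We find the best constant in the $1/(t\log^2t)$ loss bound for EWN, and show that arbitrarily deep iterated logarithms do occur (Section~\ref{s:rates}).
\end{itemize}

\section{Related Work}

\subsection{Inductive Bias}
Soudry et al.\ \cite{So} established margin maximization for linear classifiers. For homogeneous networks, Lyu and Li \cite{LL} proved that limit directions are KKT points, and Ji and Telgarsky \cite{JT} proved directional convergence of gradient flow. Schechtman and Schreuder \cite{SS} described the limit points of stochastic subgradient descent. Recent work treats Adam, Muon and mirror flow \cite{GV,JM}. These analyses use a margin normalized by a norm or by a similar measure of size. For fully normalized ReLU networks under EWN, the margin normalized by any norm tends to zero (Theorem~\ref{t:relu}), and the correct normalization is selected by the trajectory.

\subsection{Normalization}
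Both parameterizations appear in Salimans and Kingma \cite{SK}. The bias of weight normalization has been analysed for least squares \cite{Wu} and diagonal linear networks \cite{CRW}, and that of batch normalization for linear models \cite{Cao}. Poggio et al.\ \cite{Po} relate layerwise weight normalization to norm-constrained gradient dynamics. The closest work is \cite{MR}, which also notes that the margin monotonicity and the rates of \cite{LL} carry over to SWN.

\subsection{Tame Gradient Dynamics}
Kurdyka, Mostowski and Parusi\'nski \cite{KMP} proved Thom's gradient conjecture. Our Appendix~\ref{a:logs} extends two of their devices to many radial variables: rational characteristic exponents, and a small corrective term in the Lyapunov function. Recent preprints treat the gradient conjecture at infinity \cite{DJK} and non-oscillation of gradient trajectories \cite{NO1,NO2}. The bare existence of limit directions for a smooth gradient flow is a statement of that kind, and we claim no novelty for that case. We do not use those results, which concern exact flows.

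Following a subgradient method through neighbourhoods of strata, as in Appendix~\ref{a:shadow}, is an idea of Lai and Song \cite{LS}; see also \cite{CS}. Iterated logarithms were found in gradient flows on quiver representations by Haiden et al.\ \cite{HKKP}.

\section{Problem Setup}

The network $\Phi$ has $N$ trained nodes. Node $u$ has incoming weights $w_u$, and $w=(w_u)_u$. For data $(x_i,y_i)_{i=1}^m$ with $y_i=\pm1$, put
\[
q_i(w)=y_i\Phi(w,x_i),\qquad \qm=\min_iq_i,\qquad \cL=\sum_i\ell(q_i).
\]
The trained parameters are $\theta=(a,v)$, with $w_u=\phi(a_u)\hat v_u$ and $\hat v_u=v_u/\|v_u\|$. SWN uses $\phi(a)=a$ and EWN uses $\phi(a)=e^a$.

Let $h_i=(h_{i,u})_u$ be a generalized gradient of $q_i$ at the current $w$. An update on a batch $B$ with constant learning rate $\eta$ is
\begin{equation}\label{e:upd}
\Delta a_u=\eta\sum_{i\in B}|\ell'(q_i)|\,\phi'(a_u)\ip{\hat v_u}{h_{i,u}},\qquad
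\Delta v_u=\eta\sum_{i\in B}|\ell'(q_i)|\,\frac{\phi(a_u)}{\|v_u\|}(I-\hat v_u\hat v_u^\top)h_{i,u}.
\end{equation}
Each epoch partitions the data into batches arbitrarily and processes them in any order, and $t$ counts epochs. Gradient descent is the case of one batch. Gradient flow replaces the increments by time derivatives, with the full batch and measurable $h_i(t)$; sums over time are then integrals. We take $\|v_u(0)\|=1$. Since $\Delta v_u\perp v_u$, we always have $\|v_u\|\ge1$.

We write $\log_k$ for the $k$-fold iterated logarithm, with $\log_0$ the identity.

\section{Inductive Bias of Weight Normalization}

\subsection{Assumptions}
\textbf{Loss and architecture.}
\begin{itemize}
\item[(A1)] $\ell(q)=e^{-q}$ or $\ell(q)=\log(1+e^{-q})$.
\item[(A2)] Each $q_i$ is locally Lipschitz and semialgebraic, and $q_i(cw)=c^Lq_i(w)$ for all $c>0$, where $L\ge1$.
\item[(A3)] $h_i\in D_i(w)$, where $D_i$ is a semialgebraic, convex-valued conservative field for $q_i$ with $D_i(cw)=c^{L-1}D_i(w)$.
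\end{itemize}
A conservative field \cite{BP} is a locally bounded set-valued map with nonempty values and closed graph that satisfies the chain rule almost everywhere along absolutely continuous curves. The Clarke subdifferential satisfies (A3). So does the convex hull of the outputs of backpropagation on a ReLU network, with slopes in $[0,1]$ allowed at the kinks.

\textbf{Trajectory.} Let $\Lambda(\theta)=2+\sum_u(\|w_u\|+\|v_u\|+\|v_u\|^{-1})$ for SWN. For EWN, add $\sum_u\|w_u\|^{-1}$.
\begin{itemize}
\item[(A4)] At some time $t_0$ we have $\cL\le1/3$ and, for the discrete methods, $\eta\cL\le\Lambda^{-A}$.
\end{itemize}
The constant $A$ depends only on the objects in (A1)--(A3) and is fixed in Proposition~\ref{p:shadow}. From any point with $\cL\le1/3$, (A4) holds for all small $\eta$. A large $\eta$ is allowed if the loss is correspondingly small. Assumptions (A1)--(A4) are in force in all the theorems.

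For a set $S$ of nodes and a penalty $\varphi$, consider
\begin{equation}\tag{$P_{\varphi,S}$}
\min\ \sum_{u\in S}\varphi(\|w_u\|)\quad\text{subject to}\quad q_i(w)\ge1\ \text{ for all }i,\qquad w_u=0\ \text{ for }u\notin S.
\end{equation}
A feasible $w$ is a \emph{KKT point} if $\nabla_{w_u}\varphi(\|w_u\|)=\sum_i\mu_ih_{i,u}$ for all $u\in S$, for some $h_i\in D_i(w)$ and $\mu_i\ge0$ with $\mu_i(q_i(w)-1)=0$.

\subsection{Asymptotics of weights and gradients for EWN}

\begin{theorem}\label{t:main}
For EWN, $\qm\sim\log t$. There are an integer $1\le d\le N$, nonzero pairwise orthogonal vectors $r_1,\dots,r_d\in\Q^N$, and nonzero vectors $\bar w_u$, such that for every node $u$
\[
w_u(t)=\big(\bar w_u+o(1)\big)\,(\log t)^{r_{1,u}}(\log\log t)^{r_{2,u}}\cdots(\log_dt)^{r_{d,u}}.
\]
In particular, the limits $\widetilde w=\lim w/\|w\|$ and $\bar v_u=\lim w_u/\|w_u\|$ exist, and every ratio of two node norms converges in $[0,\infty]$.
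\end{theorem}

The leading exponents determine the relevant margin. Define
\[
\kappa=\frac{r_1}{\|r_1\|^2},\qquad R=\|\kappa\|^2,\qquad \mathcal M(w)=\frac{\qm(w)}{\prod_u\|w_u\|^{\kappa_u}},
\]
so that $r_1=\kappa/R$. Let $\E_t$ denote the average over all pairs (update, sample $i$ in its batch) between times $t$ and $t^2$, with weights proportional to $|\ell'(q_i)|q_i$.

\begin{theorem}\label{t:stat}
For EWN, $\sum_u\kappa_u=L$, and $\mathcal M(w(t))$ converges to a limit in $(0,\infty)$. Moreover,
\[
\E_t[q_i/\qm]\to1,\qquad \E_t\big[\|w_u\|\,h_{i,u}/q_i\big]\to\kappa_u\bar v_u\quad\text{for every }u.
\]
\end{theorem}

The first limit says that the average concentrates on samples of nearly minimal margin. The second is the first-order condition for $\log\mathcal M=\min_i\log q_i-\sum_u\kappa_u\log\|w_u\|$, with each node measured on its own scale.

\subsection{Sparsity bias of EWN}

\begin{theorem}\label{t:sparse}
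For EWN, suppose that $\qm(\widetilde w)>0$. Let $S=\{u:\widetilde w_u\ne0\}$ and $k=|S|$. Then:
\begin{itemize}
\item[(i)] $w(t)/(\log t)^{1/L}$ converges to a KKT point of $(P_{\log,S})$;
\item[(ii)] $\kappa_u=L/k$ for $u\in S$, and $\kappa_u=0$ otherwise;
\item[(iii)] for $u\notin S$, the vector $w_u(t)$ converges to a finite nonzero limit.
\end{itemize}
\end{theorem}

For ReLU networks more can be said without the hypothesis on $\widetilde w$. In the next theorem the networks are fully connected and bias-free, with a linear output node $o$, and gradients come from backpropagation.

\begin{theorem}\label{t:relu}
\textup{(a)} Let $\Phi=\sum_uc_u\ip{w_u}{x}_+$, with EWN on the hidden nodes. The vector $c$ is either fixed with nonzero entries or trained with EWN. Put $\beta_u=|c_u|w_u$.

Then $\beta(t)/\log t$ converges. On the support $S$ of the limit, the signs $s_u$ of $c_u$ are eventually constant, and the limit is a KKT point of
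\[
\min\ \sum_{u\in S}\log\|\beta_u\|\quad\text{subject to}\quad y_i\sum_{u\in S}s_u\ip{\beta_u}{x_i}_+\ge1\ \text{ for all }i.
\]
The hidden weights $w_u$ with $u\notin S$ converge to finite limits. With $k=|S|$, we have $R=1/k$ if $c$ is fixed. If $c$ is trained, then $R=1+1/k$ and $|c_u|/\|c\|\to k^{-1/2}$ on $S$.

\textup{(b)} Consider a ReLU network of depth $L\ge2$ with EWN on every node. Then $\kappa_o=1$, and every hidden node $j$ satisfies
\[
\kappa_j=\sum_{u\text{ in the next layer}}\kappa_u\bar v_{u,j}^2 .
\]
If both labels occur, then $R<L$ and $\qm/\|w\|^L=(\log t)^{1-L/R+o(1)}\to0$.

Suppose that the product of the weights along every input--output path is at most $(\log t)^{1+o(1)}$ in absolute value. Make each node with $\kappa_u>0$ a unit resistor, make each edge with $\kappa_u\bar v_{u,j}^2>0$ a wire, and join the inputs. Then $\kappa$ is the unit electrical current through the nodes, and $R$ is the effective resistance.
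\end{theorem}

The log-sum penalty is a standard surrogate for the number of nonzero components \cite{CWB}. In (a), a local minimizer has at most $m$ nodes. Otherwise some nontrivial rescaling $\beta_u\mapsto(1\pm\epsilon\mu_u)\beta_u$ preserves all constraints, and by strict concavity one of the two signs lowers the objective. We prove stationarity of the limit, not local minimality.

\subsection{Margin bias of SWN}

\begin{theorem}\label{t:swn}
For SWN the following hold.
\begin{itemize}
\item[(i)] Every ratio $\|w_u\|/\|w\|$ converges, $\qm/\|w\|^L\to\rho>0$, and $\|w\|\sim(\rho^{-1}\log t)^{1/L}$.
\item[(ii)] Let $S$ be the set of nodes whose ratio has a positive limit, and let $\mathcal K$ be the set of KKT points of $(P_{\varphi,S})$ with $\varphi(s)=s^2/2$. Give time $t$ the mass $\cL(t)\|w(t)\|^{L-2}$, for large $t$. The total mass is infinite, but for each $\epsilon>0$ the times with $\dist\big(w(t)/(\log t)^{1/L},\mathcal K\big)>\epsilon$ have finite mass.
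\item[(iii)] For the architectures of Theorem~\ref{t:relu}(b), the points of $\mathcal K$ are KKT points of the $L_2$ max-margin problem over all nodes.
\end{itemize}
\end{theorem}

Thus $w(t)/(\log t)^{1/L}$ always has a limit point in $\mathcal K$, and its limit lies in $\mathcal K$ whenever it converges. The restriction to $S$ is needed for general models. If $q=\ip{w_1+w_2}{x}$, $a_2=0$ and $v_2\perp x$, then the second node never moves.

\section{Convergence Rates}\label{s:rates}

\begin{theorem}\label{t:rate}
For EWN, $\log(1/\cL)=\log t+O(\log\log t)$ and
\[
\limsup_{t\to\infty}\ \eta\,t(\log t)^2\,\cL(t)=1/R .
\]
\end{theorem}

Under the hypothesis of Theorem~\ref{t:sparse} this constant is $k/L^2$, so it depends on the data only through the number of surviving nodes. The order $1/(t\log^2t)$ was obtained in \cite{MR} for smooth networks, under assumptions that include directional convergence and a positive limiting $L_2$ margin.

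\begin{proposition}\label{p:sharp}
For every $N\ge2$ there is a homogeneous polynomial model for which gradient flow with EWN has $d=N$ in Theorem~\ref{t:main}.
\end{proposition}

\section{Proof Sketch}

Late in training the steps have size $t^{-1+o(1)}$, while all weights are polylogarithmic in $t$. This gap lets us replace the iterates, which may chatter across kinks, by a curve that follows gradients along the smooth pieces of the model. The error is smaller than every power of $1/\log t$ (Appendix~\ref{a:shadow}).

For EWN, that curve is essentially a gradient curve of $F=\log\qm$. By resolution of singularities, $\theta$ and $F$ are linear functions with integer slopes, up to bounded terms, in finitely many charts. This gives an approximate Euler identity, which forces $\theta/F$ to converge to one of finitely many rational vectors. The limit is $r_1$.

Next, $G=F-\ip\kappa a\approx\log\mathcal M$ is almost increasing and bounded, with a limit $G_\infty$. After a small correction, the motion orthogonal to $r_1$ is a system of the same kind, with potential $-\log(G_\infty-G)$. Either it converges or it produces $r_2$ and one more logarithm. Each repetition removes a dimension, so the process ends (Appendix~\ref{a:logs}). The KKT conditions then follow by summing the updates.

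\section{Conclusion}

For EWN, directional convergence holds without smoothness and in discrete time, and the preference for sparse solutions comes from a logarithmic penalty on node norms. SWN keeps the quadratic penalty. Two questions are not settled here. One is whether the direction of every node converges under SWN. The other is whether the normalized predictor converges for fully normalized EWN networks of depth at least three, where we obtain the asymptotics of the weights and stationarity of $\mathcal M$.

\appendix

\section{Preliminaries}

Constants $c,C$ and unindexed exponents $K$ may change from line to line. Since $\Lambda\ge2$, constants can be absorbed into powers of $\Lambda$.

\textbf{The loss.} Put $Q=-\log\cL$ and $\lambda_i=\partial Q/\partial q_i=|\ell'(q_i)|/\cL$. Both losses satisfy $0\le\ell''\le|\ell'|\le\ell\le e^{-q}$ and $|\ell'|\ge e^{-q}/(1+e^{-q})$. Hence $Q$, as a function of $(q_1,\dots,q_m)$, has bounded first and second derivatives. Where $\qm\ge0$,
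\begin{equation}\label{e:loss}
|Q-\qm|\le\log(2m),\qquad \lambda_i\le2e^{\qm-q_i},\qquad \frac1{1+e^{-\qm}}\le\sum_i\lambda_i\le1 .
\end{equation}
Also, $\cL\le1/2$ implies $\qm\ge0.4$. The chain rule along rays and the homogeneity of $D_i$ give Euler's identity: $\ip hw=Lq_i(w)$ for all $h\in D_i(w)$.

\textbf{Strata.} Let $\Theta=\{\theta:v_u\ne0\text{ for all }u\}\subset\R^n$. Let $J$ be the Jacobian of $\theta\mapsto w$, and put $\hat D_i(\theta)=J^\top D_i(w)$. The elements of $\hat D_i$, and the local Lipschitz constants of $q_i$, $Q$ and $\lambda_i$, are at most $\Lambda^K$.

Call a set or function \emph{tame} if it is globally subanalytic in the coordinates $(\phi(a),v)$. We use the following standard facts \cite{DM}. Globally subanalytic sets are closed under first-order definitions, include the semialgebraic sets and the graph of $\log$ on compact subintervals of $(0,\infty)$, and admit finite $C^1$ stratifications compatible with any finite family. A positive globally subanalytic function of $\epsilon$ exceeds a power of $\epsilon$ near $0$.

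By \cite[Theorem 4]{BP}, $w$-space has a finite semialgebraic stratification such that, on each stratum, $q_i$ is $C^1$ and every element of $D_i$ projects to its gradient along the stratum. Fix a tame stratification of $\Theta$ compatible with the preimages of all these strata.

Write $X_j$ for the union of the strata of dimension at most $j$. It is closed in $\Theta$, and $X_j\setminus X_{j-1}$ is a $C^1$ manifold; we set $X_{-1}=\emptyset$. For $\omega\in\Theta$, let $P_\omega$ be the projection onto the tangent space of its stratum, and let $g_i(\omega)$ be the gradient of $q_i$ along that stratum. The chain rule gives
\begin{equation}\label{e:proj}
P_\omega\hat D_i(\omega)=\{g_i(\omega)\}.
\end{equation}
The gradient of $Q$ along the stratum is $g(\omega)=\sum_i\lambda_i(\omega)g_i(\omega)$.

\section{From the Iterates to a Gradient Curve}\label{a:shadow}

This appendix applies to both normalizations.

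\begin{lemma}\label{l:flat}
There is $K_1\ge1$ with the following property. Let $0<\epsilon\le1/2$, and let $\omega\in X_j$ satisfy $\Lambda(\omega)\le1/\epsilon$ and $\dist(\omega,X_{j-1})\ge\epsilon$. If $\|\theta-\omega\|\le\epsilon^{K_1}$, then for all $i$:
\begin{itemize}
\item[(a)] $\|P_\omega h-g_i(\omega)\|\le\epsilon$ for every $h\in\hat D_i(\theta)$;
\item[(b)] if $\theta\in X_j$, then $\|(I-P_\omega)(\theta-\omega)\|+|q_i(\theta)-q_i(\omega)-\ip{g_i(\omega)}{\theta-\omega}|\le\epsilon\|\theta-\omega\|$.
\end{itemize}
\end{lemma}
\begin{proof}
For fixed $\epsilon$, the admissible $\omega$ form a compact subset of the manifold $X_j\setminus X_{j-1}$. So some radius in $(0,\epsilon/2]$ works in place of $\epsilon^{K_1}$. For (a) this follows from \eqref{e:proj}, local boundedness and the closed graph. For (b) it is uniform differentiability.

The supremum of these radii is a positive nondecreasing function of $\epsilon$. It is globally subanalytic. For EWN, note that only differences of gain parameters of size at most $1$ occur, and these are logarithms of ratios in $[e^{-1},e]$. Hence the supremum exceeds $\epsilon^{K_1}$ on $(0,1/2]$ for some $K_1$.
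\end{proof}

A Lipschitz curve $\theta(\sigma)$ is a \emph{$\delta$-trajectory} if for almost every $\sigma$ there are points $\theta_i$ within $\delta$ of $\theta(\sigma)$, and $\hat h_i\in\hat D_i(\theta_i)$, with $\|\theta'-\sum_i\lambda_i(\theta)\hat h_i\|\le\delta$.

\begin{lemma}\label{l:window}
There is $K_2$ with the following property. Let $0<\epsilon\le1/2$, and let $\theta:[0,T]\to\Theta$ be an $\epsilon^{K_2}$-trajectory with $T\le1$ and $\Lambda\le1/\epsilon$. Then there is a piecewise constant $\omega(\sigma)$ such that, for all $\sigma$,
\[
\|\omega(\sigma)-\theta(\sigma)\|,\quad \Big\|\theta(\sigma)-\theta(0)-\int_0^\sigma g(\omega)\Big\|,\quad \Big|Q(\theta(\sigma))-Q(\theta(0))-\int_0^\sigma\|g(\omega)\|^2\Big|\ \le\ \epsilon .
\]
\end{lemma}
\begin{proof}
Let $B$ be a fixed power of $1/\epsilon$ that bounds the speed of the curve and, within distance $\epsilon/2$ of it, bounds $\Lambda$, the gradients and the Lipschitz constants. Write $O^*$ for bounds up to a fixed power of $B$. Let $\mu\le1/(4B)$ be a power of $\epsilon$, chosen at the end. Define
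\[
\delta_{-1}=\mu,\qquad T_j=\delta_{j-1}^{2K_1+1},\qquad \delta_j=\mu T_j\qquad(0\le j\le n),
\]
and take $K_2$ with $\epsilon^{K_2}\le\delta_n$.

\emph{Decomposition.} We cover $[0,T]$ by blocks in stages $j=0,\dots,n$. Before stage $j$, finitely many intervals remain, and $\dist(\theta,X_{j-1})\ge\delta_{j-1}$ on their closures. Cut each into closed pieces of length $T_j$ and at most one shorter piece. If the curve comes within $\delta_j$ of $X_j$ during a piece, remove the \emph{block} between the first and last such times. Each piece leaves at most two intervals, on which $\dist(\theta,X_j)\ge\delta_j$. Nothing remains after stage $n$, because $X_n=\Theta$.

The number $N_j$ of pieces at stage $j$ satisfies $N_0\le1/T_0+1$ and $N_j\le1/T_j+2N_{j-1}$. Since $T_j\le T_{j-1}/4$, we get $N_j\le2/T_j$.

\emph{One block.} Let $[\sigma_1,\sigma_2]$ be a block of stage $j$. Choose $\omega,\omega^*\in X_j$ within $\delta_j$ of $\theta(\sigma_1),\theta(\sigma_2)$ respectively, and set $\omega(\sigma)=\omega$ on the block. Then $\dist(\omega,X_{j-1})\ge\delta_{j-1}/2$. The points $\omega^*$, $\theta(\sigma)$ and $\theta_i$ all lie within $4BT_j\le(\delta_{j-1}/2)^{K_1}$ of $\omega$. So Lemma~\ref{l:flat} applies with parameter $\delta_{j-1}/2\le\mu$.

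Part (a) gives $P_\omega\theta'=g(\omega)+O^*(\mu)$. Part (b), applied to $\omega^*$, gives $(I-P_\omega)(\theta(\sigma_2)-\theta(\sigma_1))=O^*(\mu T_j)$. Therefore
\[
\theta(\sigma_2)-\theta(\sigma_1)=(\sigma_2-\sigma_1)g(\omega)+O^*(\mu T_j).
\]
By (b) and Taylor's formula for $Q$ as a function of the $q_i$,
\[
Q(\theta(\sigma_2))-Q(\theta(\sigma_1))=\ip{g(\omega)}{\omega^*-\omega}+O^*(\mu T_j)=(\sigma_2-\sigma_1)\|g(\omega)\|^2+O^*(\mu T_j).
\]
The errors of all blocks sum to $O^*(\mu)$. An incomplete last block adds $O^*(T_0)=O^*(\mu)$. Taking $\mu$ to be a sufficiently high power of $\epsilon$ finishes the proof.
\end{proof}

For the flow, introduce the clock $d\sigma=\eta\cL\,dt$. For the discrete methods, let epoch $t$ take $\sigma$-time $\eta\cL(t)$, and interpolate linearly between its endpoints. A quantity is \emph{negligible} if it is $O(Q^{-b})$ for every $b$.

\begin{proposition}\label{p:shadow}
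If $A$ is large enough, then \textup{(A4)} implies that $Q=\log t+O(\log\log t)$, that $\Lambda=O(Q^K)$, and that $v$ is bounded. Moreover, there are a piecewise constant $\omega(\sigma)$ and locally Lipschitz $z(\sigma),E(\sigma)$ with
\[
z'=g(\omega),\qquad E'=\|g(\omega)\|^2,
\]
such that $z-\theta$, $\omega-\theta$ and $E-Q(\theta)$ are negligible. Finally, $\eta t\sim\int e^E\,d\sigma$.
\end{proposition}
\begin{proof}
\emph{One epoch.} Suppose that $\eta\cL\le\Lambda^{-K_3}$ at the start of an epoch, with $K_3$ large. By induction over its batches, all of its iterates lie within $\eta\cL\Lambda^K$ of the first. Here we use that $\log|\ell'|$ is $1$-Lipschitz, so that $|\ell'(q_i)|$ changes by a factor $1+O(\eta\cL\Lambda^K)$. Each sample is used once, so the interpolating segment is a $\delta$-trajectory with $\delta=\eta\cL\Lambda^{K_3}$. The flow is a $0$-trajectory, and for it the conditions on $\eta$ below are omitted.

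\emph{One window.} Consider an epoch boundary $\theta^k$, with values $\Lambda_k,Q_k,\cL_k$, such that
\begin{equation}\label{e:boot}
\cL_k\le1/3,\qquad \eta\cL_k\le\Lambda_k^{-K_5b},\qquad b\ge b_0 .
\end{equation}
We choose $K_4$, then $K_5$, then $b_0$ large. Let $\theta^{k+1}$ be the first epoch boundary at which $\sigma$ has advanced by at least $\Lambda_k^{-K_4}$. The speed bound keeps $\Lambda$ within a factor $2$ of $\Lambda_k$, and $Q$ within $1/10$ of $Q_k$, on this window. Hence the previous step applies throughout, the window has length $\Lambda_k^{-K_4}\le T\le2\Lambda_k^{-K_4}$, and Lemma~\ref{l:window} applies with $\epsilon_k=\Lambda_k^{-b}$.

For EWN put $\varpi=N^{-1/2}\sum_ua_u$ and $\Xi=1$. For SWN put $\varpi=\|a\|$ and $\Xi=\Lambda_k$. The function $\varpi$ is $1$-Lipschitz. Euler's identity and \eqref{e:loss} give $\varpi'\ge cQ_k/\Xi$ on the window. Thus $\Delta=\|\theta^{k+1}-\theta^k\|\ge cQ_kT/\Xi$, which is at least $\Lambda_k^{-K}$. By Lemma~\ref{l:window} and Cauchy--Schwarz, for $b_0$ large,
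\[
Q_{k+1}-Q_k\ge\frac{(\Delta-\epsilon_k)^2}{T}-\epsilon_k\ge\frac{\Delta^2}{2T}\ge\frac{cQ_k\Delta}{\Xi}.
\]
The definition of $\Lambda$ and $\|v_u\|\ge1$ give $\log(\Lambda_{k+1}/\Lambda_k)\le C\Delta/\Xi$. Consequently
\begin{equation}\label{e:step}
Q_{k+1}-Q_k\ge\Lambda_k^{-K},\qquad \Lambda_{k+1}/\Lambda_k\le(Q_{k+1}/Q_k)^{C_1},
\end{equation}
with constants independent of $b$, $\eta$ and the trajectory.

\emph{Iteration.} Start at $t_0$, and put $A_0=K_5b_0$. Since $Q_0\ge1$, as long as \eqref{e:step} has held we have
\[
\eta\cL_k\Lambda_k^{A_0}\le\eta\cL_0\Lambda_0^{A_0}\,e^{-(Q_k-Q_0)}(1+Q_k-Q_0)^{C_1A_0}\le C_2\,\eta\cL_0\Lambda_0^{A_0}.
\]
Fix $A$ with $2^{A-A_0}\ge C_2$. Then (A4) gives \eqref{e:boot} with $b=b_0$ for every $k$. By \eqref{e:step}, $Q_k\to\infty$ and $\Lambda_k=O(Q_k^{C_1})$, and the number of windows up to level $Q$ is $O(Q^K)$. Also $Q\le C\Lambda^L$.

A window lasts a time $t$ of order $e^{Q_k}T/\eta$. This gives $\log t=Q+O(\log Q)$. Each update therefore has norm at most $t^{-1+o(1)}$. Since $\|v_u\|^2$ increases by $\|\Delta v_u\|^2$, the vector $v$ is bounded.

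\emph{Gluing.} As $\cL_k=e^{-Q_k}$, condition \eqref{e:boot} holds with some $b=b_k\to\infty$. Use these values in Lemma~\ref{l:window}. Then $\epsilon_k$ is negligible, and so is $\sum_{l\ge k}\epsilon_l$, by the bound on the number of windows. Hence $\theta-\int g(\omega)$ and $Q-\int\|g(\omega)\|^2$ converge with negligible remainders. Define $z$ and $E$ as these integrals plus the respective limits. The last assertion holds because $e^E\cL(t)\to1$ uniformly over epoch $t$.
\end{proof}

\section{An Iterated Logarithm Theorem}\label{a:logs}

In this appendix, a subset of $\R^N\times\R^{n'}$, or a function on it, is \emph{tame} if it is globally subanalytic after the first $N$ coordinates are exponentiated. We only consider tame sets $Y$ on which the last $n'$ coordinates are bounded.

A function of $s\in(0,\infty)^l$ is \emph{almost linear} if it equals $\sum_jb_js_j+U(e^{-s_1},\dots,e^{-s_l})$, with $b_j\in\mathbb Z$ and $U$ analytic near $[0,1]^l$. Its $j$th partial derivative is $b_j+O(e^{-s_j})$.

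Let $\cF$ be a finite set of tame functions on $Y$. A \emph{chart} for $(Y,\cF)$ is a map $\psi:(0,\infty)^l\to Y$, not necessarily injective, with almost linear coordinates, such that for each $f\in\cF$ either $f\circ\psi\equiv0$, or $f\circ\psi$ has constant sign and $\log|f\circ\psi|$ is almost linear.

\begin{lemma}[Hironaka]\label{l:charts}
The images of finitely many charts cover $Y$.
\end{lemma}
\begin{proof}
This is a form of the rectilinearization theorem. In exponentiated coordinates, the graph of $\cF$ over $Y$ is subanalytic in a product of projective lines. By \cite[Theorem 0.2]{BM}, it is covered by the images of bounded parts of finitely many open orthants, under maps analytic on their linear spans. Locally, each coordinate of such a map is an analytic function or the reciprocal of one.

By \cite[Theorem 4.4]{BM}, finitely many further analytic maps cover these bounded sets and turn those functions (unless zero), and the coordinates of the orthant, into monomials times units. The preimage of the orthant is then locally a union of open orthants of coordinate subspaces. Cover the relevant compact sets by finitely many small boxes, rescale to the unit cube, and write its coordinates as $e^{-s_j}$. The bounded coordinates of $Y$ stay away from $\infty$, so they are analytic on the closed cube.
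\end{proof}

A \emph{tame system} consists of the following data:
\begin{itemize}
\item a pair $(Y,\cF)$ and a positive function $f\in\cF$;
\item an orthogonal projection $\Pi=\Pi_0\oplus I$, where $\Pi_0$ is a rational $N\times N$ matrix;
\item on an interval $[\tau_0,\tau^*)$, a function $\omega(\tau)\in Y$, a locally bounded measurable $p(\tau)$, and locally Lipschitz $z(\tau)$ and $F(\tau)$, where $p$ and $z$ lie in the range of $\Pi$.
\end{itemize}
We require that $F\to\infty$ as $\tau\to\tau^*$, and that:
\begin{itemize}
\item[(T1)] $z'=p$ and $F'=\|p\|^2$ almost everywhere;
\item[(T2)] $z=\Pi\omega+O(e^{-F})$ and $F=\log f(\omega)+O(e^{-F})$;
\item[(T3)] for every chart $\psi$, whenever $\omega(\tau)=\psi(s)$,
\[
\partial_j\log(f\circ\psi)(s)=\ip{p}{\partial_j\psi(s)}+O_\psi\big((1+\|p\|)e^{-F}\big).
\]
\end{itemize}

\begin{theorem}\label{t:logs}
In a tame system there are $d\ge0$, nonzero pairwise orthogonal $r_1,\dots,r_d\in\Q^N\times\{0\}$ in the range of $\Pi$, and a vector $z_\infty$, such that
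\[
z=r_1F+r_2\log F+\dots+r_d\log_{d-1}F+z_\infty+o(1).
\]
If $d\ge1$ and $\kappa=r_1/\|r_1\|^2$, then
\begin{equation}\label{e:kappa}
\tau^*=\infty,\qquad \int\|p-\kappa\|^2\,d\tau<\infty,\qquad \liminf\|p\|\ge\|\kappa\| .
\end{equation}
\end{theorem}

Note that \eqref{e:kappa} implies $F\sim\|\kappa\|^2\tau$, and $F(\tau+s)-F(\tau)\to\|\kappa\|^2s$ locally uniformly in $s$.

\begin{proof}
We use induction on the rank of $\Pi_0$, and discard initial time intervals freely.

\emph{Step 1: finitely many rational subspaces.} Fix a finite cover by charts. If $\omega=\psi(s)$, then
\[
(z,F)=\sum_js_j(\Pi n_j,b_j)+O(1),
\]
where $n_j\in\mathbb Z^N\times\{0\}$ and $b_j\in\mathbb Z$ are the slopes of $\psi$ and of $\log(f\circ\psi)$. By (T3),
\[
|\ip p{\Pi n_j}-b_j|\le C(1+\|p\|)(e^{-s_j}+e^{-F}).
\]
For $1\le M\le F$, let $V$ be the span of the vectors $(\Pi n_j,b_j)$ with $s_j\ge M$. It belongs to a fixed finite family $\mathcal V$ of rational subspaces. With $P_V$ the orthogonal projection onto $V$,
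\begin{equation}\label{e:V}
\dist\big((z,F),V\big)\le CM,\qquad \|P_V(p,-1)\|\le C(1+\|p\|)e^{-M}.
\end{equation}
The constant is independent of $\tau$ and $M$. We use three choices of $M$.

\emph{Step 2: constant $M$.} We claim that
\begin{equation}\label{e:bdd}
\text{if $p\to p_0$ along a sequence $\tau_n\to\tau^*$, then $F-\ip{p_0}z$ is bounded along it.}
\end{equation}
The numbers $\|P_V(p_0,-1)\|$, for $V\in\mathcal V$, form a finite set. So for a large fixed $M$ and all large $n$, the second inequality in \eqref{e:V} forces $P_V(p_0,-1)=0$. The first inequality then gives the claim.

Since $F\to\infty$, the case $p_0=0$ shows that eventually $\|p\|\ge c>0$. We may therefore use $F$ as the parameter. The velocity $\xi=dz/dF=p/\|p\|^2$ is bounded, and so is $Z=z/F$.

\emph{Step 3: $M=\log F$.} Split $(z,F)$ into its components along $V$ and $V^\perp$, and pair it with $(p,-1)$. By \eqref{e:V}, $|\ip pz-F|\le C\|p\|\log F$. Dividing by $F\|p\|^2$ gives $\ip\xi{\xi-Z}=O(F^{-1}\log F)$. As $F\,dZ/dF=\xi-Z$,
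\[
\frac F2\,\frac{d\|Z\|^2}{dF}=\ip Z{\xi-Z}=-\|\xi-Z\|^2+O(F^{-1}\log F).
\]
Hence $\int\|\xi-Z\|^2\,dF/F<\infty$. On $[F,2F]$, both the variation of $Z$ and the infimum of $\|\xi-Z\|$ therefore tend to zero. So every limit point $r$ of $Z$ is the common limit of $Z$ and $\xi$ along some sequence.

If $r\neq0$, then $p\to\kappa:=r/\|r\|^2$ along this sequence. Pass to a subsequence on which $V$ is constant. By \eqref{e:V}, $(r,1)\in V$ and $(\kappa,-1)\perp V$. Thus $\ip\kappa x=1$ on the affine space $\{x:(x,1)\in V\}$, and $r$ is its point of least norm. It follows that $r$ lies in a finite subset of $\Q^N\times\{0\}$.

The limit set of $Z$ is connected, so $Z$ converges to a single $r\in\Q^N\times\{0\}$ in the range of $\Pi$, possibly zero.

\emph{Step 4: $M=\epsilon F$.} Now $\dist((r,1),V)\le C\epsilon+o(1)$. Since $\mathcal V$ is finite, a small fixed $\epsilon\in(0,1]$ forces $(r,1)\in V$ at all late times. By \eqref{e:V},
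\begin{equation}\label{e:key}
|\ip pr-1|\le C\|p\|e^{-\epsilon F}.
\end{equation}
If $r=0$, this says that $\|\xi\|\le Ce^{-\epsilon F}$. Then $z$ converges, and the theorem holds with $d=0$. This covers the base case $\Pi_0=0$.

Suppose from now on that $r\ne0$. Put $r_1=r$ and $\Pi'=\Pi-rr^\top/\|r\|^2$. By \eqref{e:key}, $\liminf\|p\|\ge\|\kappa\|$ and
\begin{equation}\label{e:split}
p-\kappa=\Pi'p+O(\|p\|e^{-\epsilon F}),\qquad \|p\|\le C(1+\|\Pi'p\|).
\end{equation}
The function $G=F-\ip\kappa z$ satisfies
\[
\frac{dG}{d\tau}=\ip{p-\kappa}p=\|\Pi'p\|^2+O(\|p\|^2e^{-\epsilon F}).
\]
The error is integrable with tail $O(e^{-\epsilon F})$, because $\|p\|^2d\tau=dF$. By Step 3 and \eqref{e:bdd}, $G$ is bounded along a sequence. So it has a finite limit $G_\infty$, and
\begin{equation}\label{e:gap}
G_\infty-G=\int_\tau^{\tau^*}\|\Pi'p\|^2+O(e^{-\epsilon F}).
\end{equation}
By \eqref{e:split}, $\int\|p-\kappa\|^2<\infty$. Since $\int\|p\|^2=\infty$, we get $\tau^*=\infty$. This proves \eqref{e:kappa}.

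\emph{Step 5: the residual system.} The integral in \eqref{e:gap} might be smaller than the error term. To prevent this, we add one bounded coordinate. Fix $0<\nu<\epsilon\|\kappa\|^2/4$, and put
\[
\zeta=e^{-\nu\tau},\qquad H=\int_\tau^\infty\|\Pi'p\|^2+\tfrac\nu2\zeta^2,\qquad \hat z=(\Pi'z,\zeta),\qquad D=(\Pi'p,-\nu\zeta).
\]
Then $\hat z'=D$, $H'=-\|D\|^2$, $H\to0$ and $e^{-\epsilon F}=O(H^2)$. Define
\[
d\hat\tau=H\,d\tau,\qquad \hat F=-\log H,\qquad \hat p=D/H,\qquad \hat\omega=(\omega,\zeta),\qquad \hat\Pi=\Pi'\oplus1 .
\]
Then (T1) holds for these objects. Next consider
\[
h(\omega,\zeta)=G_\infty-\log f(\omega)+\ip\kappa\omega+\tfrac\nu2\zeta^2 .
\]
Let $\hat Y\subset Y\times(0,1]$ be the set where $h>0$ and $|\log f(\omega)-\ip\kappa\omega-G_\infty|\le1$. Since $\kappa$ is rational, $fe^{-\ip\kappa\omega}$ is tame. On $\hat Y$ it takes values in a compact subset of $(0,\infty)$. Hence $\hat Y$ and $\hat f=1/h$ are tame. Put $\hat\cF=\cF\cup\{\hat f\}$.

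By (T2) and \eqref{e:gap}, $h(\hat\omega)=H+O(H^2)$ and $\hat z=\hat\Pi\hat\omega+O(H^2)$. So $\hat\omega\in\hat Y$ at late times, and (T2) holds for the new system.

A chart $\hat\psi$ for $(\hat Y,\hat\cF)$ projects to a chart for $(Y,\cF)$, and its derivatives are bounded. Thus (T3) and \eqref{e:split} give
\[
-\partial_j(h\circ\hat\psi)=\ip D{\partial_j\hat\psi}+O\big((1+\|D\|)H^2\big).
\]
Dividing by $h(\hat\omega)$, we obtain
\[
\partial_j\log(\hat f\circ\hat\psi)=\ip{\hat p}{\partial_j\hat\psi}+O\big((1+\|\hat p\|)H\big).
\]
This is (T3), since $H=e^{-\hat F}$. We have constructed a tame system of smaller rank.

\emph{Step 6: conclusion.} By induction,
\[
\Pi'z=r_2\hat F+\dots+r_d\log_{d-2}\hat F+\text{const}+o(1),
\]
with rational vectors $r_2,\dots,r_d$ orthogonal to one another and to $r_1$. The sum may be empty. If it is not, \eqref{e:kappa} for the new system and dominated convergence give
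\[
\tau=\text{const}+\int e^{\hat F}d\hat\tau\sim\|r_2\|^2e^{\hat F}.
\]
As $F\sim\|\kappa\|^2\tau$, this means that $\hat F=\log F+\text{const}+o(1)$. In either case, the identity $z=r_1(F-G)+\Pi'z$ and the convergence of $G$ finish the proof.
\end{proof}

\section{Proofs of Theorems~\ref{t:main} and~\ref{t:rate} and Proposition~\ref{p:sharp}}\label{a:main}

\begin{proof}[Proof of Theorem~\ref{t:main}]
Take $z,E,\omega$ from Proposition~\ref{p:shadow}, and put
\[
d\tau=E\,d\sigma,\qquad F=\log E,\qquad p=g(\omega)/E,\qquad \Pi=I .
\]
Let $Y=\{\theta:\qm>0,\ 1/2\le\|v_u\|\le C\}$ and $f=\qm$. Let $\cF$ consist of $f$, the differences $q_i-\qm$, and the indicator functions of the strata. Condition (T1) is immediate. Condition (T2) holds because $z-\omega$ is negligible and $E=\qm(\omega)+O(1)$.

For (T3), note that the image of a chart $\psi$ lies in one stratum. In the chart, $\partial_j\qm=O(\qm)$ and $\partial_j(q_i-\qm)=O(q_i-\qm)$. By \eqref{e:loss},
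\begin{equation}\label{e:soft}
\ip{g(\omega)}{\partial_j\psi}=\sum_i\lambda_i\partial_jq_i=\Big(\sum_i\lambda_i\Big)\partial_j\qm+O\Big(\sum_i\lambda_i(q_i-\qm)\Big)=\partial_j\qm+O(1).
\end{equation}
Dividing by $E$ gives (T3).

Apply Theorem~\ref{t:logs}. We have $d\ge1$, since $Q\to\infty$ prevents $z$ from converging. Now $\theta=z+o(1)$ and $F=\log\log t+o(1)$. So $v$ converges, and
\[
a=\sum_{k=1}^dr_k\log_{k+1}t+\text{const}+o(1).
\]
Exponentiating gives the expansion. The ratio of two products of powers of iterated logarithms converges in $[0,\infty]$, which gives the stated limits. Finally, $\qm=Q+O(1)\sim\log t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:rate}]
The first claim is in Proposition~\ref{p:shadow}, which also gives
\[
\eta t\sim\int e^E\frac{dE}{E^2\|p\|^2},\qquad \cL\sim e^{-E},\qquad E\sim\log t.
\]
Since $\liminf\|p\|^2\ge R$, the upper limit in the theorem is at most $1/R$. Moreover,
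\[
\int\Big(1-\frac{\|\kappa\|}{\|p\|}\Big)^2\frac{dE}E=\int(\|p\|-\|\kappa\|)^2\,d\tau<\infty .
\]
So there are arbitrarily long and late $E$-intervals on which $1/\|p\|$ is arbitrarily close to $1/\|\kappa\|$ in $L^2(dE)$. Evaluating at their right endpoints gives equality, as $E$ changes by $o(1)$ in one epoch.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:sharp}]
Take scalar nodes with $v_u=1$, one sample and the exponential loss. Choose nonzero $n_2,\dots,n_N\in\mathbb Z^N$, orthogonal to one another and to $(1,\dots,1)$. Put $\xi_k=\prod_uw_u^{-n_{k,u}}$ and
\[
q=(w_1\cdots w_N)^M\,(1-\xi_2-\xi_2\xi_3-\dots-\xi_2\cdots\xi_N).
\]
For a large integer $M$, this is a homogeneous polynomial. Start where $q\ge\log3$, and use the clock $\tau$ in which $a'=\nabla_a\log q$.

Each $\xi_k$ decreases, so the second factor of $q$ increases within $(0,1)$. Differentiating gives $(1/\xi_k)'\asymp\xi_2\cdots\xi_{k-1}$, and by induction $1/\xi_k\asymp\log_{k-2}\tau$. Also $\sum_ua_u'=MN$, so $\tau\asymp\log q\sim\log\log t$. Hence $1/\xi_N\asymp\log_Nt$, which forces $d=N$.
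\end{proof}

\section{Proofs of Theorems~\ref{t:stat}, \ref{t:sparse} and~\ref{t:relu}}

\begin{proof}[Proof of Theorem~\ref{t:stat}]
We have $\ip\kappa{r_1}=1$ and $\ip\kappa{r_k}=0$ for $k\ge2$. So $\prod_u\|w_u\|^{\kappa_u}\sim C\log t$, and $\mathcal M$ converges.

The updates are negligible. By \eqref{e:loss}, $\sum_i\lambda_i(q_i-\qm)^j=O(1)$ for $j=1,2$. This gives $\E_t[q_i/\qm]\to1$. It also shows that the total weight $\sum\eta|\ell'(q_i)|q_i$ over $[t,t^2]$ is asymptotic to the increment of $\tau$. The increment of $F$ tends to $\log2$, so the total weight tends to $(\log2)/R$.

We prove a more general form of the remaining limit. Let $\chi=(\chi_u)$ be a function of $\theta$ that is uniformly Lipschitz on balls of a fixed radius around the late iterates, and suppose that $\chi(\theta(t))\to\bar\chi$. We claim that
\begin{equation}\label{e:avg}
\E_t\Big[\frac1{q_i}\sum_u\|w_u\|\ip{h_{i,u}}{\chi_u}\Big]\to\sum_u\kappa_u\ip{\bar v_u}{\bar\chi_u}.
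\end{equation}
By \eqref{e:upd}, each update satisfies
\[
\eta\sum_{i\in B}|\ell'(q_i)|\,\|w_u\|h_{i,u}=\hat v_u\Delta a_u+\|v_u\|\Delta v_u .
\]
So the weighted sum in \eqref{e:avg}, before normalization, is $\sum\ip{\Omega(\theta)}{\Delta\theta}$, where $\Omega=(\ip{\hat v_u}{\chi_u},\|v_u\|\chi_u)_u$. The updates in $[t,t^2]$ have total length $O(Q^K)$. Hence this sum is $\int\ip{\Omega(z)}{d\theta}$ up to a negligible error.

The curve $z$ has bounded length on this interval, because $dz/dF$ is bounded. Integration by parts therefore replaces $d\theta$ by $dz$ with a negligible error. Since $\Omega(z)$ converges and the increment of $z$ tends to $r_1\log2$, the sum tends to $\log2\sum_ur_{1,u}\ip{\bar v_u}{\bar\chi_u}$. Dividing by the total weight proves \eqref{e:avg}.

Constant fields $\chi$ give the limit in the theorem. The choice $\chi_u=\hat v_u$ and Euler's identity give $\sum_u\kappa_u=L$.
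\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:sparse}]
Put $\rho=\qm(\widetilde w)$. The vectors $\|w\|h_i/q_i$ are bounded and approach $D_i(\widetilde w)/q_i(\widetilde w)$. Since $\E_t[q_i/\qm]\to1$, the samples with $q_i(\widetilde w)>\rho$ have vanishing weight. Along a subsequence, therefore, $\E_t[\|w\|h_i/q_i]\to\bar h/\rho$ with
\[
\bar h\in\conv\bigcup_{i:\,q_i(\widetilde w)=\rho}D_i(\widetilde w).
\]
Theorem~\ref{t:stat} gives $\|\widetilde w_u\|\bar h_u=\rho\kappa_u\bar v_u$ for all $u$. Thus $\kappa_u=0$ off $S$. The nodes of $S$ have comparable norms, and hence equal exponents, so $\kappa_u=L/k$ on $S$. It follows that
\[
\bar h_u=\frac{\rho L}k\,\frac{\widetilde w_u}{\|\widetilde w_u\|^2}\qquad(u\in S).
\]
The $D_i$ are convex-valued and homogeneous, so this is the KKT condition at $\rho^{-1/L}\widetilde w=\lim w/(\log t)^{1/L}$.

For $u\notin S$ we have $\|w_u\|=(\log t)^{o(1)}$. By Theorem~\ref{t:rate}, the change of $a_u$ per unit time is at most
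\[
C\cL\|w_u\|\|w\|^{L-1}\le t^{-1}(\log t)^{-1-1/L+o(1)}.
\]
This is summable, so $a_u$ converges, and so does $w_u$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:relu}]
We start with (b). Every backpropagation gradient satisfies $\ip{h_{i,o}}{w_o}=q_i$. For a hidden node $j$ it also satisfies $\ip{h_{i,j}}{w_j}=\sum_u(h_{i,u})_jw_{u,j}$, where $u$ ranges over the next layer. Both sides of these identities have the form appearing in \eqref{e:avg}, with $\chi_u$ equal to $\hat v_u$ or to its $j$th coordinate component. This gives the equations for $\kappa$.

Consider the backward random walk from $o$ that moves from $u$ to $j$ with probability $\bar v_{u,j}^2$. The equations say that it visits $u$ with probability $\kappa_u$. So $\kappa$ is a probability vector on each layer. Hence $R\le L$ and $\|w\|=(\log t)^{1/R+o(1)}$, which gives the formula for the normalized margin.

Suppose that $R=L$. Then each layer has one node with $\kappa_u=1$, and its other nodes have $\kappa_u=0$. Divide each layer by the norm of that node. The product of these norms is asymptotic to $C\log t$, so the rescaled weights converge to a network with positive margin and one nonzero node per layer. Such a ReLU network cannot take both signs. Thus $R<L$ when both labels occur.

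For a path $\pi$ of positive probability, the product of the weights has absolute value $(\log t)^{\sum_{u\in\pi}\kappa_u/R+o(1)}$. The hypothesis on path products gives $\sum_{u\in\pi}\kappa_u\le R$. The mean of this sum under the walk is $\sum_u\kappa_u^2=R$, so equality holds on every such path. These paths can be recombined at a common node, so the partial sums from the inputs define a potential. It changes by $\kappa_u$ across node $u$, which is Ohm's law. The wire currents $\kappa_u\bar v_{u,j}^2$ form a unit flow, and the total potential difference is $R$.

For (a), we first check that $\beta/\|\beta\|$ has a limit $\widetilde\beta$, on whose support $S$ the numbers $\kappa_u$ are equal and positive. For fixed $c$, this follows from Theorems~\ref{t:main} and~\ref{t:stat}. For trained $c$, part (b) gives $c_u^2/\|c\|^2\to\kappa_u$. If $\kappa_u>0$, then $c_u$ has an eventual sign, and $\beta_u$ has an expansion as in Theorem~\ref{t:main} with leading exponent $(1+\kappa_u)/R$. If $\kappa_u=0$, then $\|\beta_u\|\le(\log t)^{1/R+o(1)}$, which is of lower order. This proves the claim.

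Let $\widetilde q_i=\lim q_i/\|\beta\|\ge0$. For a hidden node we have
\begin{equation}\label{e:beta}
\|w_u\|h_{i,u}=\|\beta_u\|\,y_i\operatorname{sign}(c_u)\,\vartheta_{iu}x_i,
\end{equation}
where $\vartheta_{iu}\in[0,1]$ is the slope used by backpropagation. At late times, $\vartheta_{iu}\ip{\widetilde\beta_u}{x_i}=\ip{\widetilde\beta_u}{x_i}_+$ holds exactly. Apply \eqref{e:avg} with $\chi_u=\|\beta\|\widetilde\beta_u/\|\beta_u\|$ on $S$, and $\chi=0$ on all other nodes. This gives
\[
\E_t\big[\|\beta\|\,\widetilde q_i/q_i\big]\to\sum_{u\in S}\kappa_u>0 .
\]
The integrand is zero if $\widetilde q_i=0$, and tends to $1$ otherwise. If $\min_i\widetilde q_i$ were zero, the samples with $\widetilde q_i>0$ would have $q_i/\qm\to\infty$, and hence vanishing weight. The left side would then tend to zero. So $\min_i\widetilde q_i>0$.

By \eqref{e:beta}, the first part of the proof of Theorem~\ref{t:sparse} now applies to the hidden nodes, with $\beta$ in place of $w$. It gives the KKT condition, with $\kappa_u=1/k$ on $S$ and $\kappa_u=0$ on the other hidden nodes. The values of $R$ and of $\lim|c_u|/\|c\|$ follow.

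For a hidden node $u\notin S$, we have $\|\beta_u\|\le(\log t)^{1-\epsilon}$ for some $\epsilon>0$. The change of $a_u$ per unit time is $O(\cL\|\beta_u\|)$, which is summable by Theorem~\ref{t:rate}.
\end{proof}

\section{Proof of Theorem~\ref{t:swn}}

(i) We apply Theorem~\ref{t:logs} with a single unbounded coordinate. The map $\Gamma(\theta)=(\log\|\theta\|,\theta/\|\theta\|)$ is conformal: $D\Gamma^\top D\Gamma=\|\theta\|^{-2}I$. With $z,E,\omega$ from Proposition~\ref{p:shadow}, take the curve $\Gamma(z)$, the points $\Gamma(\omega)$, and
\[
d\tau=\frac{E\,d\sigma}{\|z\|^2},\qquad F=\log E,\qquad p=\frac{\|z\|^2}E\,D\Gamma(z)g(\omega),\qquad \Pi=I .
\]
Define $Y,f,\cF$ as in Appendix~\ref{a:main}, and transport them by $\Gamma$. Conditions (T1) and (T2) are immediate. For a chart $\Gamma\circ\psi$, conformality and the negligibility of $z-\omega$ give
\[
\ip p{\partial_j(\Gamma\circ\psi)}=\ip{g(\omega)}{\partial_j\psi}/E+O(\|p\|/E).
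\]
So (T3) follows from \eqref{e:soft}.

Since $\|z\|\to\infty$, Theorem~\ref{t:logs} holds with $d=1$, say with $\kappa=(\kappa_0,0)$. Thus $\theta/\|\theta\|$ converges, $\|\theta\|^{\kappa_0}/E$ has a limit in $(0,\infty)$, and $\log\|\theta\|\sim\kappa_0\tau$. As $v$ is bounded, $\|\theta\|\sim\|a\|=\|w\|$, and $a/\|a\|$ has a limit $\bar a$. Euler's identity and \eqref{e:loss} give $d\log\|a\|/d\tau\to L$. Hence $\kappa_0=L$, which proves (i).

(ii) The mass in the statement is comparable to $d\tau$, so its total is infinite. Since $D\Gamma(z)z=(1,0)$,
\begin{equation}\label{e:rad}
\|dz/d\tau-Lz\|=\|z\|\,\|p-\kappa\| .
\end{equation}
Cut the $\tau$-axis into consecutive intervals of length $\|z\|^{-3}$, evaluated at the left endpoint. We have $\|d\theta/d\tau\|=O(\|z\|^2)$, so $\theta$ moves by $o(1)$ on each.

Consider a sequence of these intervals, tending to infinity, on which the mean of $\|p-\kappa\|^2$ tends to zero. Pass to a subsequence on which $\hat v_u\to\bar v_u$, and on which the mean of $\sum_i\lambda_ih_i/\|w\|^{L-1}$ tends to some $\bar h$. Then $w/\|w\|\to\widetilde w$, where $\widetilde w_u=\bar a_u\bar v_u$. By \eqref{e:loss} and the closed graphs, $\bar h$ lies in the convex hull of the sets $D_i(\widetilde w)$ with $q_i(\widetilde w)=\rho$.

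The means of $d\theta/d\tau$ and $dz/d\tau$ on an interval differ negligibly. By \eqref{e:rad}, the mean of $\|z\|^{-1}da/d\tau$ tends to $L\bar a$, and the mean of $\|z\|^{-2}dv/d\tau$ tends to zero. In view of \eqref{e:upd} and $E\sim\rho\|z\|^L$, these limits read
\[
\ip{\bar v_u}{\bar h_u}=L\rho\,\bar a_u,\qquad \bar a_u(I-\bar v_u\bar v_u^\top)\bar h_u=0 .
\]
So $\bar h_u=L\rho\,\widetilde w_u$ for $u\in S$, and $\rho^{-1/L}\widetilde w\in\mathcal K$.

Fix $\epsilon>0$, and consider the intervals that meet a time at which the distance to $\mathcal K$ exceeds $\epsilon$. By what we have shown, the mean of $\|p-\kappa\|^2$ is bounded away from zero on all but finitely many of them. By \eqref{e:kappa}, their total length is finite.

(iii) Let $w\in\mathcal K$ and $j\notin S$. The node $j$ is hidden, because the margin is positive. Its output vanishes, so $(h_{i,u})_j=0$ for every $u$ in the next layer. The KKT condition gives $w_{u,j}=0$ for $u\in S$, and this also holds for $u\notin S$. All outgoing weights of $j$ therefore vanish, so $h_{i,j}=0=w_j$. Thus the KKT equation holds at $j$ as well. \qed

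\end{document}
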